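\documentclass[11pt,a4paper]{amsart}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1 , #2 \right\rangle}

\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[teo]{Definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}
\title[A short proof of the junction order parity]{A short proof of the junction order parity in multiple input control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Consider an affine optimal control problem of order $q$ with controls in a cube, and an analytic junction of a singular and a nonsingular arc at which the Generalized Legendre-Clebsch Condition holds strictly. If the first discontinuous derivative of the control has order $r$, then $q+r$ is odd. This theorem is due to McDanell and Powers for one input and to Oda and Tonelli for several inputs.

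  In this paper a shorter proof is given. It uses the leading term of a single function, the difference between the bang control and the singular feedback, which is of class $\mathcal{C}^r$ across the junction. The argument also applies when each input is singular on at least one side of the junction and the whole Legendre-Clebsch matrix has the strict sign.
\end{abstract}

\maketitle

An optimal control may switch infinitely many times in a bounded interval. The first example was found by Fuller \cite{FULLER}, and in 1990 Kupka \cite{KUPKA} showed that this behavior, the \emph{Fuller Phenomenon}, is widespread. The usual way to detect it is to prove that a singular arc cannot be joined directly to a bang arc.

In 1967 Kelley, Kopp and Moyer \cite{KKM} excluded such a junction, under the strict Legendre-Clebsch condition, when there is one input, the order $q$ is even and the control jumps. The case of a jump has short proofs; see also \cite{ZB}, and \cite[Theorem 1]{ZTC} for two inputs in a disk with $q=2$ and a diagonal Legendre-Clebsch matrix. In 1971 McDanell and Powers \cite{MP} allowed the first discontinuity to occur in any derivative $u^{(r)}$ and proved that $q+r$ is odd. Oda and Tonelli \cite[Theorem 3.1]{OT} carried their theorem and their method over to several inputs. That method expands the switching function to order $2q+r$ on one side and the control to order $r$ on the other, and links the two expansions by applying Leibniz's rule on both sides.

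In this paper that computation is removed. The singular feedback makes sense along the bang arc too, and it is one derivative smoother than the control. Once it is subtracted from the bang control, one has a single function whose leading term describes both sides of the junction, and a general $r$ becomes as easy as $r=0$. The feedback formula is classical, and the closing comparison of signs is the one in \cite{MP,OT}.

\section{Introduction} \label{s:intro}
  The problem is that of \cite{OT}:
  \begin{align*}
    \mbox{minimize } & \int_{0}^{T_f} \Big( f_0(x)+\sum_{i=1}^{m}g_{0i}(x)u_i \Big) \, dt \\
    \mbox{subject to } & \begin{cases}
        \dot{x} = f(x)+\sum_{i=1}^{m}g_i(x)u_i, \quad x\in\R^n, \\
        |u_i(t)|\leq K(t), \quad i=1, \dots, m, \\
        x(0) \mbox{ and } x(T_f) \mbox{ given.}
      \end{cases}
  \end{align*}
  The final time is free, the controls are measurable, all the data are analytic and $K>0$. Controls that agree almost everywhere are identified.

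  The Hamiltonian and the \emph{switching function} $\phi=(\phi_1,\dots,\phi_m)$ are
  \begin{equation*}
    H=\ip{p}{f}-\lambda f_0+\sum_{i=1}^m u_i\phi_i, \qquad \phi_i=\ip{p}{g_i}-\lambda g_{0i}.
  \end{equation*}
  By Pontryagin's Maximum Principle, an optimal trajectory has a lift $z=(x,p,\lambda)$, with $\lambda\in\{0,1\}$ constant and $(p,\lambda)\neq0$, which solves Hamilton's equations and along which $u$ maximizes $H$. Any curve with these properties is called an \emph{extremal}. Hamilton's equations have the form
  \begin{equation} \label{e:ode}
    \dot z=F(z)+G(z)u
  \end{equation}
  with $F$ and $G$ analytic, and the maximum condition says that, almost everywhere,
  \begin{equation} \label{e:max}
    u_i\phi_i=K|\phi_i|, \qquad i=1,\dots,m.
  \end{equation}

  Write $\phi=A_0(z)$, and put $A_{l+1}=(DA_l)F$ and $B_{l+1}=(DA_l)G$. The problem has \emph{order} $q$, a positive integer, if $B_{2q}$ is the first of the matrices $B_l$ which is not identically zero.\footnote{With several inputs the first such index may be odd \cite{OT2}. The parity theorem, here as in \cite{OT}, concerns integer $q$.} By the chain rule, along an extremal the functions $\phi^{(l)}=A_l(z)$, $l<2q$, are then absolutely continuous, and
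  \begin{equation} \label{e:order}
    \phi^{(2q)}=A+Bu,
  \end{equation}
  where $A(t)=A_{2q}(z(t))$ and $B(t)=B_{2q}(z(t))$.

  An arc is \emph{singular} if $\phi\equiv0$ on it, and \emph{nonsingular} if each $\phi_i$ is nonzero almost everywhere on it. A singular arc satisfies the \emph{Generalized Legendre-Clebsch Condition} if, along it,
  \begin{equation} \label{e:glc} \tag{GLC}
    (-1)^qB \mbox{ is symmetric and negative semidefinite.}
  \end{equation}
  This is a classical necessary condition \cite{ROBBINS,KRENER}: if an optimal trajectory has a singular arc on which $|u_i|<K$ for all $i$, then its lift can be chosen so that \eqref{e:glc} holds on that arc. As in \cite{OT}, an optimal trajectory is always taken with such a lift (see Remark \ref{o:lift}).

\section{Definitions concerning junctions}
  The terminology is that of \cite{MP,OT}. A \emph{junction} is an instant $t_c$ which separates a singular arc from a nonsingular one.

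  \begin{defin}[Analytic junction]
    The control is \emph{piecewise analytic at} $t_c$ if it is analytic on $(t_c-\delta,t_c)$ and on $(t_c,t_c+\delta)$ for some $\delta>0$. A junction with this property is called \emph{analytic}.
  \end{defin}

  \begin{defin}[Junction of order $q$]
    A junction $t_c$ has \emph{order} $q$ if the problem has order $q$ and $B$ is invertible at $t_c$, and hence near $t_c$.
  \end{defin}

  A derivative $u^{(j)}$ is continuous at $t_c$ if its two one-sided limits exist and coincide. Otherwise it is discontinuous at $t_c$.

\section{The parity of the junction order}
  The next statement contains \cite[Theorem 3.1]{OT}. There the trajectory is optimal and $|u_i|<K$ on the singular arc, which gives \eqref{e:glc}.

  \begin{teo} \label{t:main}
    Let $t_c$ be an analytic junction of order $q$ of an extremal whose singular arc satisfies \eqref{e:glc}. If $r\geq0$ is the least integer such that $u^{(r)}$ is discontinuous at $t_c$, then $q+r$ is odd.
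  \end{teo}

  \begin{proof}
    Work near $t_c=0$, with the singular arc on the left; reversing time preserves $r$, \eqref{e:max}, \eqref{e:order} and the form of \eqref{e:ode}. For $t>0$ the control is continuous, so \eqref{e:max} gives $u=K\sigma$ and $\sigma_i\phi_i\geq0$, with a fixed $\sigma\in\{-1,1\}^m$. On both sides of the junction define
    \begin{equation*}
      h=K\sigma+B^{-1}A.
    \end{equation*}
    Since $u$ is $\mathcal{C}^{r-1}$ (bounded, if $r=0$), the solution $z$ of \eqref{e:ode} is $\mathcal{C}^r$, and so is $h$. Equation \eqref{e:order} reads
    \begin{equation} \label{e:sides}
      u=K\sigma-h \quad (t<0), \qquad\qquad \phi^{(2q)}=Bh \quad (t>0).
    \end{equation}
    Thus the jump of $u^{(j)}$ at $0$ is $h^{(j)}(0)$ for $j\leq r$, and by the definition of $r$
    \begin{equation} \label{e:lead}
      h(t)=t^r\big(c+o(1)\big), \qquad c\neq0.
    \end{equation}

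    On the left, $\sigma_ih_i=K-\sigma_iu_i\geq0$. Therefore
    \begin{equation} \label{e:left}
      (-1)^r\sigma_ic_i\geq0.
    \end{equation}
    On the right, $\phi^{(2q)}=t^r\big(B(0)c+o(1)\big)$. Therefore
    \begin{equation} \label{e:right}
      \sigma_i\,(B(0)c)_i\geq0,
    \end{equation}
    for otherwise $2q$ integrations from $0$, where $\phi_i,\dots,\phi_i^{(2q-1)}$ vanish, would give $\sigma_i\phi_i<0$.

    Multiplying \eqref{e:left} by \eqref{e:right} and adding over $i$, one gets $(-1)^r\ip{c}{B(0)c}\geq0$. But $(-1)^q\ip{c}{B(0)c}<0$, because $B(0)$ is invertible and satisfies \eqref{e:glc} by continuity. Hence $q+r$ is odd.
  \end{proof}

  \begin{remark} \label{o:smooth}
    The one-sided limits of $u,\dots,u^{(r)}$ were not assumed to exist: they are supplied by \eqref{e:sides}. Also, analyticity served only to fix $\sigma$. The proof is the same for $\mathcal{C}^\infty$ data, provided that $u/K$ is constant on a nonsingular interval with endpoint $t_c$.
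  \end{remark}

  Corollaries 3.2 and 3.3 of \cite{OT} are the case $h(t_c)\neq0$.

  \begin{cor} \label{c:fuller}
    Let the data be analytic or $\mathcal{C}^\infty$, and let $t_c$ be a junction of even order $q$ whose singular arc satisfies \eqref{e:glc}. Suppose that $A(t_c)+K(t_c)B(t_c)\sigma\neq0$ for every $\sigma\in\{-1,1\}^m$, as happens when $A(t_c)=0$. Then $u/K$ is not constant on any nonsingular interval with endpoint $t_c$. In particular, the junction is not analytic.
  \end{cor}

  \begin{proof}
    If $u=K\sigma$ on such an interval, then $h(t_c)\neq0$ by hypothesis, so $r=0$ by \eqref{e:sides}. Then $q+r$ is even, against Theorem \ref{t:main} and Remark \ref{o:smooth}.
  \end{proof}

  \begin{remark}
    For one input the proof has a plain meaning. The number $\sigma h$ is the margin between the singular feedback $-A/B$ and the bound $K\sigma$. It is nonnegative on the singular arc, where this feedback is the control. On the bang arc it has the sign of $B$, which is $(-1)^{q+1}$. So the feedback crosses the bound if $q$ is even, and does not cross it if $q$ is odd. On the other hand, by \eqref{e:lead}, it crosses exactly when $r$ is odd.
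  \end{remark}

  \begin{remark} \label{o:lift}
    The proof in \cite{OT} also applies \eqref{e:glc} to the lift under consideration, and this cannot be avoided. Take $\dot x_1=x_2$, $\dot x_2=u$, $\dot x_3=x_1^2/2$, $K=1$ and zero cost, so that every trajectory is optimal. Place the junction at $t=0$, with $x(0)=0$, $u=0$ before it and $u=1$ after it. One lift is $p=(0,0,1)$ for $t\leq0$ and $p=(-t^3/6,\,t^4/24,\,1)$ for $t\geq0$. Here $\phi=p_2$ and $\phi^{(4)}=p_3u$. Thus $q=2$ and $r=0$, while $B=1$ is invertible but violates \eqref{e:glc}.
  \end{remark}

\section{An extension to partially singular arcs}
  The function $h$ is the difference between the feedback laws of the two arcs, both evaluated along the same extremal. Described in this way, it is still available when only some of the inputs change type at $t_c$. Junctions on partially singular trajectories are also the subject of \cite{OB}; the following statement is included to show the reach of the argument, with no claim of priority.

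  \begin{teo} \label{t:partial}
    Consider an extremal of a problem of order $q$ whose control is piecewise analytic at $t_c$. Suppose that $(-1)^qB(t_c)$ is negative definite and that, near $t_c$, each $\phi_i$ vanishes identically on at least one side. If $r\geq0$ is the least integer such that $u^{(r)}$ is discontinuous at $t_c$, then $q+r$ is odd.
  \end{teo}

  \begin{proof}
    Work near $t_c=0$. On each side $\pm t>0$ the extremal is analytic. So either $\phi_i\equiv0$ there, or the zeros of $\phi_i$ are isolated and $u_i=K\sigma_i^\pm$ with a fixed sign $\sigma_i^\pm$. Thus, on that side, $w=u(t)$ solves the linear system
    \begin{equation*}
      (A+Bw)_i=0 \mbox{ for $i$ of the first kind}, \qquad w_i=K\sigma_i^\pm \mbox{ for the other $i$.}
    \end{equation*}
    The principal submatrices of a definite matrix are invertible. Hence this system has a unique solution $u^\pm(t)$ for all small $t$, of either sign, and $u^\pm$ is $\mathcal{C}^r$ because $z$ is. Put $h=u^+-u^-$. The jump of $u^{(j)}$ is again $h^{(j)}(0)$ for $j\leq r$, so \eqref{e:lead} holds. As before, it is enough to show that $(-1)^rc_i(B(0)c)_i\geq0$ for each $i$.

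    Fix $i$. Reversing time changes $h(t)$ into $-h(-t)$ and $c$ into $\pm c$, so one may suppose that $\phi_i\equiv0$ on the left. Then $(A+Bu^-)_i=0$ for all small $t$, whence $\phi_i^{(2q)}=(Bh)_i$ for $t>0$. If $\phi_i\equiv0$ on the right as well, then $(B(0)c)_i=0$. If not, put $\sigma_i=\sigma_i^+$. One has $\sigma_ih_i=K-\sigma_iu_i\geq0$ on the left and $\sigma_i\phi_i\geq0$ on the right, which give \eqref{e:left} and \eqref{e:right} as in Theorem \ref{t:main}.
  \end{proof}

\section{Fuller Phenomenon in mechanical systems}
  For completeness, the application made in \cite[Section 6]{OT} is recovered from Corollary \ref{c:fuller}. One minimizes $\int_0^{T_f}\ell(x)\,dt$, with free final time, subject to
  \begin{equation*}
    \dot x=Tv, \qquad \dot v=P(x)+Mu, \qquad |u_i|\leq1,
  \end{equation*}
  where $x,v,u\in\R^n$. It is supposed that:
  \begin{enumerate}
    \item $T$ and $M$ are constant, symmetric and invertible matrices;
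    \item $P$ and $\ell$ are $\mathcal{C}^\infty$, and $P(0)=0$;
    \item $\ell$ vanishes exactly at $x=0$, and its Hessian $\ell_{xx}(0)$ is positive definite.
  \end{enumerate}
  The choice $P=0$, $\ell=\lVert x\rVert^2/2$ is the multiple input version of Fuller's example in \cite[Section 4]{OT}.

  \begin{cor}
    Under these assumptions, the switchings of an optimal control accumulate at every junction of a singular and a nonsingular arc.
  \end{cor}

  \begin{proof}
    Let $p_1$ and $p_2$ be adjoint to $x$ and $v$, and put $W=\lambda\ell(x)-\ip{p_2}{P(x)}$. Then $\phi=Mp_2$, $\dot p_2=-Tp_1$ and $\dot p_1=W_x$, so $\ddot\phi=-MTW_x$. The next derivative does not contain $u$, and contains $v$ only in the term $-MTW_{xx}Tv$. Therefore $B_1$, $B_2$ and $B_3$ vanish identically and $B_4=-MTW_{xx}TM$.

    On a singular arc $p_2=0$, hence $p_1=0$ and $\lambda=1$. Since the problem is autonomous with free final time, the Maximum Principle gives $H=0$, that is, $\ell(x)=0$. So $x$, $v$ and $u$ vanish on the arc. It follows that $q=2$ and that, on the arc and at its endpoints, $A=0$ and $B=-MT\ell_{xx}(0)TM$. This matrix is symmetric and negative definite, and Corollary \ref{c:fuller} applies.
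  \end{proof}

\end{document}
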